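\documentclass{article}
\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\floor}[1]{\lfloor #1 \rfloor}
\newcommand{\ceil}[1]{\lceil #1 \rceil}
\DeclareMathOperator{\offline}{Offline}
\DeclareMathOperator{\load}{load}
\DeclareMathOperator{\pay}{pay}

\title{Optimal Online Machine Minimization for Equal-Length Jobs\\
with Arbitrary Release Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online machine minimization for jobs of a common length. Devanur,
Makarychev, Panigrahi, and Yaroslavtsev showed that the optimal deterministic
competitive ratio is $e$ when release times and deadlines are multiples of the
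job length. For arbitrary release times and deadlines, Chen, Megow, and Schewior
obtained ratios of $10$ without preemption and $9.38$ with preemption and
migration, against a lower bound of $e$. We close both gaps: the optimal ratio
is $e+1$ without preemption, and $e$ with preemption and migration. These ratios
are attained by deterministic algorithms with no additive term, and randomization
does not improve them. We also determine the optimal non-preemptive ratio for
equal-length jobs, allowing one extra machine, as a function of the minimum
slack and of the granularity of time. Finally, for any given upper bound on the
optimum, we characterize all deterministic non-preemptive guarantees for
equal-length jobs in terms of randomized online bidding.
\end{abstract}

\section{Introduction}

How many machines are needed to meet a set of hard deadlines? In the
\emph{machine minimization} problem, each of finitely many jobs has a release
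time $r_j\ge 0$, a length $p_j$, and a deadline $d_j\ge r_j+p_j$, and must be
processed inside its \emph{window} $[r_j,d_j]$. The objective is to use as few
identical machines as possible. A \emph{non-preemptive} schedule runs each job
without interruption on one machine. A \emph{preemptive} schedule may interrupt
a job and resume it on any machine, but never runs it on two machines at once.
We write $\OPT$ for the offline optimum in the model under discussion.

An online algorithm learns of a job at its release time and must meet every
deadline. It is \emph{$c$-competitive} if it uses at most $c\,\OPT+b$ machines
for some constant $b$. For a randomized algorithm we count the expected number
of machines on an input fixed in advance.

Without preemption, no constant ratio is possible for deterministic algorithms
on jobs of arbitrary lengths~\cite{Saha}. The central special case is that of
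\emph{equal lengths}, $p_j=p$ for all $j$. Improving on Kao {\em et
al.}~\cite{Kao}, Devanur, Makarychev, Panigrahi, and Yaroslavtsev~\cite{DMPY}
gave an algorithm that uses $\ceil{e\,\OPT}$ machines and proved that no
deterministic algorithm has a ratio below $e$. As they note, this also follows
from work of Bansal, Kimbrel, and Pruhs~\cite{BKP}. Their proof proceeds in time
steps of length $p$, so it covers \emph{aligned} instances, in which all release
times and deadlines are multiples of $p$. On such instances no job has to be in
progress when another one arrives.

Equal-length jobs with arbitrary release times and deadlines were studied by
Chen, Megow, and Schewior~\cite{CMS14}. They obtained ratios of $10$ without
preemption and $9.38$ with preemption. To our knowledge these have remained the
best upper bounds, and $e$ the best lower bound. Our two main theorems determine
both ratios exactly.

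\begin{theorem}\label{thm:np}
For equal-length jobs with arbitrary real release times and deadlines, there is
a deterministic non-preemptive online algorithm that uses at most
$\floor{(e+1)\OPT}$ machines. No non-preemptive online algorithm for these
instances, even a randomized one, is $c$-competitive for $c<e+1$.
\end{theorem}

\begin{theorem}\label{thm:pmtn}
For equal-length jobs with arbitrary real release times and deadlines, there is
a deterministic preemptive online algorithm that uses at most $\floor{e\,\OPT}$
machines and never preempts on aligned instances. No preemptive online
algorithm, even a randomized one on aligned instances, is $c$-competitive for
$c<e$.
\end{theorem}

Restricted to aligned instances, Theorem~\ref{thm:pmtn} gives the result
of~\cite{DMPY} with the ceiling replaced by a floor. Its main content is the
upper bound for all other equal-length instances; its lower bound is a mild
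extension of theirs. Theorem~\ref{thm:np} shows that without preemption,
dropping alignment raises the ratio by exactly one.

Like the algorithm of~\cite{DMPY}, ours use earliest deadline first, with a
capacity that depends on the optimum for the jobs seen so far. In the
non-preemptive algorithm, this rule distributes tokens rather than machines, and
an urgent job may start before its token arrives. The preemptive algorithm
solves a separate discrete problem for every residue of time modulo $p$. In both
analyses we bound the number of jobs by the length of a path through the past
time steps, and we find a short path by a randomly shifted geometric progression.

Our next result describes the passage from $e+1$ to $e$ as windows get longer or
time gets coarser. Let $\rho(\sigma)=\max\{e,\;1+e(1-\sigma)\}$.

\begin{theorem}\label{thm:slack}
Consider non-preemptive scheduling of jobs of length $p$ in either of the
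following settings:
\begin{enumerate}
\item[(a)] times are real, and every window has length at least $(1+\sigma)p$,
where $0\le\sigma<1$;
\item[(b)] $p$ and all release times, deadlines, and start times are integers,
and $\sigma=1/p$.
\end{enumerate}
There is a deterministic online algorithm that uses at most
$\ceil{\rho(\sigma)\OPT}$ machines, and no randomized online algorithm is
$c$-competitive for $c<\rho(\sigma)$.
\end{theorem}

Finally, we consider guarantees that need not be linear in $\OPT$. In
\emph{online bidding}~\cite{CKNY}, a player submits integer bids
$0<b_1<b_2<\cdots$ until one of them reaches an unknown positive integer $m$,
and pays for all submitted bids. With $b_0=0$, the payment is
$\pay(m)=\sum_{i\ge1:\,b_{i-1}<m}b_i$.

\begin{theorem}\label{thm:bidding}
Let $F:\{1,\dots,U\}\to\mathbb{N}$. For equal-length jobs with real release
times and deadlines, the following are equivalent.
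\begin{enumerate}
\item[(i)] Some deterministic non-preemptive online algorithm uses, for every
$m\le U$, at most $F(m)$ machines whenever $\OPT\le m$.
\item[(ii)] Some random sequence of bids satisfies $\E[\pay(m)]\le F(m)-m$ for
every $m\le U$.
\end{enumerate}
In particular, if $\OPT$ is given in advance, then $2\,\OPT$ machines are
necessary and sufficient for deterministic non-preemptive algorithms.
\end{theorem}

The previous bounds on this last ratio were $8/7$ and $4$~\cite{CMS14}.

\medskip\noindent
{\bf Related Work.}
The offline optimum can be computed in polynomial time for preemptive
jobs~\cite{Horn} and for non-preemptive equal-length jobs~\cite{Simons}. The
preemptive online problem with arbitrary lengths, which we do not address, goes
back to Phillips {\em et al.}~\cite{PSTW}. With $m=\OPT$, ratios of $O(\log m)$,
$O(\log m/\log\log m)$, and $O(\log\log m)$ were obtained in~\cite{CMS18},
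\cite{AC}, and~\cite{IMPS}, respectively. Bidlingmaier~\cite{Bid} relates that
problem to energy minimization with wake-up costs.

Several of our tools have earlier sources. Randomly shifted geometric bids are
the standard $e$-competitive bidding strategy; see Chrobak {\em et
al.}~\cite{CKNY}. Chen {\em et al.}~\cite{CMS14} remark that randomized doubling
removes the need to know $\OPT$ at the cost of a factor $e$ in expectation. Here
randomness appears only in the analysis, where it bounds a shortest path, in the
spirit of Goemans and Kleinberg's work on minimum latency~\cite{GK}. Our lower
bounds combine the harmonic instance of~\cite{BKP,DMPY} with the familiar device
of releasing urgent jobs while the algorithm is committed to others
(see~\cite{Saha}).

\section{Optimal Non-Preemptive Algorithm for Equal-Length Jobs}
\label{sec:np}

This section proves the upper bound of Theorem~\ref{thm:np}. From now on we
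scale time so that $p=1$. A job started at time $s$ runs during $[s,s+1)$. Let
$\load(t)$ be the number of jobs the algorithm runs at time $t$. A job can start
on any free machine, so $\max_t\load(t)$ machines suffice. Following~\cite{DMPY},
let $\offline(t)$ be the optimum for the jobs released at or before time $t$.

All our algorithms issue \emph{tokens} and distribute them one at a time by the
\emph{EDF rule}. A token issued at time $x$ goes to the job with the earliest
deadline among those that have $r_j\le x$ and do not yet hold a token. Ties are
broken by a fixed order of arrival. If there is no such job, the token is
discarded. We write $\kappa[x,y]$, $\kappa(x,y]$, and so on for the number of
tokens issued in an interval.

Let $G$ be a nondecreasing integer-valued function with $G(0)=0$. We will take
$G(m)=\floor{em}$.

\medskip\noindent
\textbf{Algorithm} \textsc{Tokens}\textbf{:} For each $h\ge1$, let $o_h$ be the
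first time $t$, if any, at which $G(\offline(t))\ge h$. Issue one token at each
of the times $o_h,o_h+1,o_h+2,\dots$. Start job $j$ when it receives a token or
at time $d_j-1$, whichever comes first. A job that starts without a token keeps
competing for one, even after it has finished.

\medskip
The algorithm is online and meets all deadlines. Its tokens satisfy
\begin{equation}\label{eq:tokens}
\kappa(x-1,x]=G(\offline(x))\qquad\text{for all }x.
\end{equation}
Fix a time $t$ and let $J^*=\{j:d_j\le t+1\}$. All jobs of $J^*$ are released by
time $t$. Let $Q$ be the set of jobs in $J^*$ that receive no token at or before
time $t$. A job running at time $t$ started in $(t-1,t]$. So it either received
a token in this interval or belongs to $Q$, and
\begin{equation}\label{eq:load}
\load(t)\le\kappa(t-1,t]+|Q|.
\end{equation}
We express $|Q|$ by the usual busy-period argument. It uses only the EDF rule
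and holds for any choice of token times.

\begin{lemma}\label{lem:edf}
If $Q\ne\varnothing$, then there is a release time $a\le\min_{j\in Q}r_j$ such
that
\[
|Q|=|\{j\in J^*:r_j\ge a\}|-\kappa[a,t].
\]
\end{lemma}
\begin{proof}
Call a release time $r$ of a job in $J^*$ \emph{clean} if every job of $J^*$
released strictly before $r$ receives a token strictly before $r$. The earliest
release time in $J^*$ is clean. Let $a\le t$ be the latest clean one. Then no job
of $Q$ is released before $a$.

Suppose a token issued at time $x\in[a,t]$ does not go to a job of $J^*$. These
jobs have priority over all others, so every job of $J^*$ released by time $x$
holds a token by time $x$. The jobs of $Q$ are therefore released after $x$, and
the first release time in $J^*$ after $x$ is clean. This contradicts the choice
of $a$.

Hence every token in $[a,t]$ goes to a job of $J^*$, and this job has
$r_j\ge a$ because $a$ is clean. Conversely, a job with $r_j\ge a$ cannot receive
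a token before $a$. The equality follows.
\end{proof}

Whenever $Q\neq\varnothing$, we take $a$ from Lemma~\ref{lem:edf} and define
\begin{equation}\label{eq:notation}
\ell=\floor{t-a}+1,\qquad \mu_v=\offline(t-v),\qquad
S_v=|\{j\in J^*:a\le r_j\le t-v\}|.
\end{equation}
Then $\mu_0\ge\dots\ge\mu_{\ell-1}\ge1$, $S_\ell=0$, and $|Q|=S_0-\kappa[a,t]$.
For integers $0\le v<w\le\ell$, the jobs counted by $S_v-S_w$ fit on $\mu_v$
machines and have windows inside $(t-w,t+1]$. In a non-preemptive schedule they
all start in $(t-w,t]$, and one machine starts at most $w$ jobs in this interval.
Thus
\begin{equation}\label{eq:step}
S_v-S_w\le w\mu_v .
\end{equation}

A \emph{path} from $v_0$ to $v_k$ is a sequence of integers $v_0<v_1<\dots<v_k$.
Its \emph{cost} is $\sum_{i=1}^k v_i\,\mu_{v_{i-1}}$. Summing~\eqref{eq:step}
shows that $S_0$ is at most the cost of any path from $0$ to $\ell$. Bidding
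strategies supply cheap paths.

\begin{lemma}\label{lem:path}
Let $\mu_0\ge\dots\ge\mu_{n-1}$ be positive integers. For every sequence of bids,
there is a path from $0$ to $n$ of cost at most $\sum_{v<n}\pay(\mu_v)$.
\end{lemma}
\begin{proof}
Let $w_i=|\{v<n:\mu_v>b_{i-1}\}|$. Then $n=w_1\ge w_2\ge\cdots$, and $w_i=0$ for
large $i$. The distinct values of $w_i$ form a path. If $w_{i+1}<w_i$, then
$\mu_{w_{i+1}}\le b_i$, so the step from $w_{i+1}$ to $w_i$ costs at most
$w_ib_i$. Finally, $\sum_i w_ib_i=\sum_{v<n}\pay(\mu_v)$.
\end{proof}

\begin{proposition}\label{prop:np}
Suppose some random sequence of bids has $\E[\pay(m)]\le G(m)$ for
$1\le m\le\OPT$. Then \textsc{Tokens} uses at most $G(\OPT)+\OPT$ machines.
\end{proposition}
\begin{proof}
By~\eqref{eq:tokens} and~\eqref{eq:load}, it suffices to show that
$|Q|\le\mu_0$ when $Q\ne\varnothing$. If $\ell=1$, then $|Q|\le S_0\le\mu_0$
by~\eqref{eq:step}.

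Let $\ell\ge2$. Lemma~\ref{lem:path}, averaged over the bids, gives a path from
$0$ to $\ell-1$ of cost at most $\sum_{v=0}^{\ell-2}G(\mu_v)$. Moving its last
point from $\ell-1$ to $\ell$ adds at most $\mu_0$ to the cost.
Using~\eqref{eq:tokens} and $t-\ell+1\ge a$, we get
\[
S_0\le\mu_0+\sum_{v=0}^{\ell-2}G(\mu_v)=\mu_0+\kappa(t-\ell+1,t]
\le\mu_0+\kappa[a,t].\qedhere
\]
\end{proof}

It remains to choose the bids. Let $\theta$ be uniform in $[0,1)$, let
$\alpha>0$, and put $x_i=\alpha e^{i-1+\theta}$ for $i\ge1$. For every measurable
$g\ge0$, a change of variables gives
\begin{equation}\label{eq:shift}
\E\sum_{i\ge1}g(x_i)=\int_\alpha^\infty g(x)\,\frac{dx}{x}.
\end{equation}
Take $\alpha=1$ and $b_i=\floor{x_i}$. If $b_{i-1}<m$, then $x_i<em$. Hence
$\E[\pay(m)]\le\int_1^{em}dx=em-1\le\floor{em}$. By Proposition~\ref{prop:np},
\textsc{Tokens} with $G(m)=\floor{em}$ uses at most
$\floor{e\,\OPT}+\OPT=\floor{(e+1)\OPT}$ machines.

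\section{Optimal Preemptive Algorithm for Equal-Length Jobs}
\label{sec:pmtn}

We turn to the upper bound of Theorem~\ref{thm:pmtn}. In this section
$\offline(t)$ denotes the preemptive optimum. The \emph{phase} of a time $t$ is
its fractional part. A job that runs at exactly one time of each phase receives
exactly one unit of processing. We can therefore schedule the phases
independently.

\medskip\noindent
\textbf{Algorithm} \textsc{Phases}\textbf{:} A released job is \emph{eligible}
at time $t$ if it was not running at any of the times $t-1,t-2,\dots$. At time
$t$, run the $\floor{e\,\offline(t)}$ eligible jobs with the earliest deadlines,
or all eligible jobs if there are fewer. Break ties by a fixed order of arrival.

\medskip
This rule defines an ordinary schedule with finitely many preemptions. Indeed,
cut the time line at every point that has the phase of some release time. Each
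resulting piece $[x,x')$ has a fixed set of released jobs, and its shift by $-1$
is again a piece. By induction from left to right, the set of running jobs is
constant on each piece. On an aligned instance the pieces have length one, so no
job is preempted.

We must show that the deadlines are met. Against a preemptive optimum, the
factor $w$ in~\eqref{eq:step} grows to $w+1$. We therefore define the
\emph{padded cost} of a path as $\sum_{i=1}^k(v_i+1)\mu_{v_{i-1}}$. The case
$c=0$ of the next lemma shows that the constant $e$ survives the padding.

\begin{lemma}\label{lem:padded}
Let $n\ge1$ and $\mu_0\ge\dots\ge\mu_{n-1}\ge c\ge0$. There is a path from $0$ to
$n$ of padded cost at most
\[
\frac{c}{12}+\sum_{v<n}\big(2c+e(\mu_v-c)\big).
\]
\end{lemma}
\begin{proof}
Take $x_i$ as in~\eqref{eq:shift} with $\alpha=3/2$, and let
$z_i=\floor{x_i+1/2}$. Then $2\le z_1<z_2<\cdots$. Define a random path by
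$v_0=0$ and $v_i=\min(z_i-1,n)$, stopping when it reaches $n$.

The function $R(y)=\int_{3/2}^y(\floor{x+1/2}-x)\,dx$ has period one and takes
values in $[0,1/8]$. For $y\ge3/2$, equation~\eqref{eq:shift} and integration by
parts give
\begin{equation}\label{eq:round}
\E\sum_{i:\,x_i<y}z_i=\int_{3/2}^y\frac{\floor{x+1/2}}{x}\,dx
=y-\frac32+\frac{R(y)}{y}+\int_{3/2}^y\frac{R(x)}{x^2}\,dx
\le y-\frac32+\frac18\cdot\frac23=y-\frac{17}{12}.
\end{equation}

The expected padded cost of the path is linear in $(\mu_v)$. For $1\le q\le n$,
let $\chi_q$ be the sequence of $q$ ones followed by $n-q$ zeros. For $\chi_q$,
step $i$ costs at most $z_i$, and it costs nothing unless $v_{i-1}<q$. This
condition implies $x_i<e(q+1/2)$. For $i=1$ this holds because $x_1<3e/2$, and
for $i\ge2$ because $z_{i-1}\le q$. By~\eqref{eq:round} and $e<17/6$, the expected
padded cost for $\chi_q$ is at most
\[
e(q+1/2)-17/12\le eq.
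\]
For $\chi_n$ we have a second bound. The last step costs $n+1$. Every other step
$i$ costs $z_i$ and has $x_i<n+1/2$. By~\eqref{eq:round}, the expected padded cost
is at most $2n+1/12$.

Now write $(\mu_v)=c\chi_n+\sum_q\lambda_q\chi_q$, where $\lambda_q\ge0$ and
$\sum_q q\lambda_q=\sum_v(\mu_v-c)$. Apply the second bound to $c\chi_n$ and the
first bound to the other terms. Some outcome costs at most the expectation.
\end{proof}

The parameter $c$ lets us round the number of machines down.

\begin{lemma}\label{lem:floor}
Let $\mu_0\ge\dots\ge\mu_{\ell-1}$ be positive integers. There is a path from $0$
to $\ell$ of padded cost at most $1+\sum_{v<\ell}\floor{e\mu_v}$.
\end{lemma}
\begin{proof}
Let $h$ equal $0,1,2$ with probabilities $\frac14,\frac12,\frac14$. Put $c=h+2$
and $n=|\{v<\ell:\mu_v>h\}|$. If $n>0$, go from $0$ to $n$ along the path that
Lemma~\ref{lem:padded} gives for the sequence $(\max(\mu_v,c))_{v<n}$. If
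$n<\ell$, finish with one step from $n$ to $\ell$, which costs at most
$(\ell+1)h$. The total padded cost is at most
\[
h+\frac{c}{12}+\sum_{v<\ell}\gamma_h(\mu_v),\qquad\text{where}\quad
\gamma_h(m)=h+\mathbf{1}[m>h]\,\big(2c+e\max(m-c,0)\big).
\]
The expectations of $\gamma_h(1)$, $\gamma_h(2)$, and $\gamma_h(3)$ are $2$, $5$,
and $7+e/4$. For $m\ge4$ we have $\E\gamma_h(m)=7+e(m-3)<em-1$. So
$\E\gamma_h(m)\le\floor{em}$ in every case. Since $\E[h+c/12]=5/4$, some path has
padded cost at most $5/4+\sum_v\floor{e\mu_v}$. This cost is an integer, and the
lemma follows.
\end{proof}

We can now complete the analysis. Fix a job $j$ and a phase $\varphi$. At the
times of phase $\varphi$, \textsc{Phases} coincides with the EDF rule:
$\floor{e\,\offline(x)}$ tokens are issued at each $x\in\varphi+\mathbb{Z}$, and
a job runs at time $x$ exactly if it receives one of them. Let $t$ be the unique
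time of phase $\varphi$ in $[d_j-1,d_j)$, and define $J^*$ and $Q$ for this $t$
and these tokens. Note that $j\in J^*$.

Suppose $Q\ne\varnothing$, and use Lemma~\ref{lem:edf} and the
notation~\eqref{eq:notation}. Tokens in $[a,t]$ are issued at times
$t,t-1,\dots,t-\ell+1$, so $\kappa[a,t]=\sum_{v<\ell}\floor{e\mu_v}$. The finitely
many jobs counted by $S_v-S_w$ have windows inside $(t-w,t+1]$, and hence inside
an interval of length strictly less than $w+1$. They fit on $\mu_v\ge1$ machines.
Comparing volumes gives
\begin{equation}\label{eq:pstep}
S_v-S_w\le(w+1)\mu_v-1\qquad(0\le v<w\le\ell).
\end{equation}
Sum~\eqref{eq:pstep} along the path of Lemma~\ref{lem:floor}, which has at least
one step. We obtain $S_0\le\sum_{v<\ell}\floor{e\mu_v}=\kappa[a,t]$. Thus
$|Q|\le0$, a contradiction.

So job $j$ runs at exactly one time of each phase, and this time lies in
$[r_j,d_j)$. It receives one unit of processing inside its window. The algorithm
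never runs more than $\floor{e\,\OPT}$ jobs at once, which proves the upper bound
of Theorem~\ref{thm:pmtn}.

\section{Optimal Lower Bounds}
\label{sec:lower}

One family of instances gives the lower bounds in all four theorems.

\medskip\noindent
\textbf{Adversary:} Choose positive integers $\mu_0\ge\dots\ge\mu_{\ell-1}$ and
nonnegative integers $n_0,\dots,n_{\ell-1}$ such that
\begin{equation}\label{eq:adv}
n_v+\dots+n_{w-1}\le(w+1)\mu_v\qquad(0\le v<w\le\ell).
\end{equation}
The \emph{base instance} releases $n_v$ jobs at time $\ell-1-v$, all with
deadline $\ell+3$. For $x\in[0,\ell+3)$, let $v(x)=\max(0,\ell-1-\floor{x})$, and
let $I_x$ consist of the base jobs released by time $x$. The instance $I_x^+$
consists of $I_x$ and $\mu_{v(x)}$ \emph{urgent} jobs released at time $x$. Their
deadline is $x+1+\sigma$ in setting~(a) of Theorem~\ref{thm:slack}. In
setting~(b) it is $x+1$, and $x$ is restricted to multiples of $1/p$.

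\medskip
Note that setting~(a) with $\sigma=0$ is the setting of Theorem~\ref{thm:np}.

\begin{lemma}\label{lem:offline}
The instances $I_x$ and $I_x^+$ have non-preemptive schedules on $\mu_{v(x)}$
machines.
\end{lemma}
\begin{proof}
Let $v=v(x)$. For $v<w\le\ell$, the instance $I_x$ has $n_v+\dots+n_{w-1}$ jobs
released at or after time $\ell-w$. The interval $[\ell-w,\ell+1)$ has
$(w+1)\mu_v$ unit slots on $\mu_v$ machines. By~\eqref{eq:adv} and Hall's theorem,
$I_x$ can be scheduled in integer slots that end by time $\ell+1$. Now postpone by
two units every job that starts at or after $\floor{x}$. All deadlines are still
met, and $[x,x+1)$ is free for the urgent jobs.
\end{proof}

\begin{lemma}\label{lem:lower}
Suppose that, for each $m\le\mu_0$, a randomized online algorithm uses at most
$F(m)$ machines in expectation whenever $\OPT\le m$. Let $n=\sum_v n_v$. Then
\begin{equation}\label{eq:lb1}
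n\le 3F(\mu_0)+\sum_{v<\ell}F(\mu_v),
\end{equation}
even if the algorithm may preempt and its guarantee covers only aligned
instances. If the algorithm is non-preemptive and its guarantee covers
setting~(a) or~(b), then also
\begin{equation}\label{eq:lb2}
(1-\sigma)\,n\le 3\big(F(\mu_0)-\mu_0\big)+\sum_{v<\ell}\big(F(\mu_v)-\mu_v\big).
\end{equation}
\end{lemma}
\begin{proof}
Run the algorithm on the base instance. Up to time $x$ it behaves as on the
aligned instance $I_x$, so $\E[\load(x)]\le F(\mu_{v(x)})$ by
Lemma~\ref{lem:offline}. Integrating over $[0,\ell+3)$ gives~\eqref{eq:lb1}.

In setting~(a), let $Y(x)$ be the number of jobs started in the open interval
$(x-1+\sigma,x)$. With the same random choices, the algorithm starts these jobs
at the same times on $I_x^+$. They are still running at time $x+\sigma$. So are
all urgent jobs, since they start in $[x,x+\sigma]$ and $\sigma<1$. By
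Lemma~\ref{lem:offline},
\[
\E[Y(x)]\le F(\mu_{v(x)})-\mu_{v(x)}.
\]
A base job started at time $s\le\ell+2$ is counted by $Y(x)$ exactly for
$x\in(s,s+1-\sigma)$. Integrating gives~\eqref{eq:lb2}.

In setting~(b), let $Y(x)$ count the starts in $(x-1,x)$. Considering the load at
time $x$ on $I_x^+$ gives the same bound on $\E[Y(x)]$ for every multiple $x$ of
$1/p$ in $[0,\ell+3)$. Each base job is counted at $p-1$ of these points. Summing
over them and dividing by $p$ gives~\eqref{eq:lb2}.
\end{proof}

We apply the lemma to a version of the harmonic instance of~\cite{BKP,DMPY}. Let
$N$ be a multiple of $(\ell+1)!$, and put $n_v=N/(v+2)$ and
$\mu_v=\ceil{N/(e(v+1))}$. Condition~\eqref{eq:adv} holds because $\ln y\le y/e$:
\[
n_v+\dots+n_{w-1}\le N\ln\frac{w+1}{v+1}\le\frac{N(w+1)}{e(v+1)}.
\]
Here $n=N(H_{\ell+1}-1)$, where $H_k$ is the $k$th harmonic number. For a
$c$-competitive algorithm, take $F(m)=cm+b$. Divide~\eqref{eq:lb1}
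and~\eqref{eq:lb2} by $N$ and let $N\to\infty$. They become
\[
H_{\ell+1}-1\le\frac{c}{e}\,(H_\ell+3)
\qquad\text{and}\qquad
(1-\sigma)(H_{\ell+1}-1)\le\frac{c-1}{e}\,(H_\ell+3).
\]
As $\ell\to\infty$, the first inequality gives $c\ge e$. The second, which applies
to non-preemptive algorithms, gives $c\ge1+e(1-\sigma)$. This proves the lower
bounds of Theorems~\ref{thm:np}, \ref{thm:pmtn}, and~\ref{thm:slack}.

\section{Online Machine Minimization with Slack or Discrete Time}
\label{sec:slack}

For the upper bound of Theorem~\ref{thm:slack}, we spread the tokens evenly over
time. An urgent job with some slack then sees some running jobs finish before it
must start. Here $\offline(t)$ is again the non-preemptive optimum.

\medskip\noindent
\textbf{Algorithm.} For $k\ge1$, issue the $k$th token at the time $t$ with
$e\int_0^t\offline(x)\,dx=k$. Distribute tokens and start jobs as in
\textsc{Tokens}. In setting~(b), round each token time down to a multiple of
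$1/p$. This can be done online, since $\offline$ changes only at such multiples.

\medskip\noindent
\textbf{Analysis.} We show that $\load(t)<\rho(\sigma)\offline(t)+1$ for all $t$.
This suffices because the load is an integer. Before rounding, $\kappa(x,y]$
differs from $e\int_x^y\offline(z)\,dz$ by less than one, and $\kappa[x,y)$ obeys
the same upper bound.

Consider setting~(a) first. If $Q=\varnothing$, then~\eqref{eq:load} gives
$\load(t)<e\,\offline(t)+1$. Otherwise, in the notation~\eqref{eq:notation},
\[
\load(t)\le\kappa(t-1,t]+S_0-\kappa[a,t].
\]
Every $j\in Q$ has $r_j\le d_j-1-\sigma\le t-\sigma$, so $a\le t-\sigma$. If
$\ell=1$, then $a>t-1$, and $S_0\le\mu_0$ by~\eqref{eq:step}. Hence
\[
\load(t)\le\mu_0+\kappa(t-1,a)<\mu_0+e(1-\sigma)\mu_0+1.
\]

Now let $\ell\ge2$, so that $a\le t-1$. Apply Lemma~\ref{lem:padded} with $c=0$ to
the sequence $\mu_0,\mu_2,\mu_3,\dots,\mu_{\ell-1}$, which has $\ell-1$ terms. Add
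one to every nonzero point of the resulting path. This gives a path from $0$ to
$\ell$ whose cost for the original sequence equals the padded cost of the old
path. By~\eqref{eq:step},
\[
S_0\le e\mu_0+e\sum_{v=2}^{\ell-1}\mu_v.
\]
Since $\offline\ge\mu_v$ on $[t-v,t-v+1]$, we also have
$\kappa[a,t-1]\ge\kappa(t-\ell+1,t-1]>e\sum_{v=2}^{\ell-1}\mu_v-1$. Therefore
$\load(t)\le S_0-\kappa[a,t-1]<e\mu_0+1$.

In setting~(b), all jobs start at multiples of $\sigma=1/p$. We may thus assume
that $t$ is such a multiple, and $a$ is one as well. It remains to check the three
token estimates after rounding. The tokens in $(t-1,t]$ come from
$[t-1+\sigma,t+\sigma)$, an interval of length one on which
$\offline\le\offline(t)$. The tokens in $(t-1,a)$ come from $[t-1+\sigma,a)$, an
interval of length at most $1-\sigma$. Every token that was in $[a,t-1]$ stays
there. So all three estimates remain valid, and Theorem~\ref{thm:slack} follows.

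\section{Equivalence with Online Bidding}
\label{sec:bidding}

We finish with the proof of Theorem~\ref{thm:bidding}. Assume~(ii), and run
\textsc{Tokens} with $G(m)=\ceil{\E[\pay(\min(m,U))]}$ for $m\ge1$. This function
is nondecreasing. If $\OPT\le m\le U$, then by Proposition~\ref{prop:np} the
algorithm uses at most $G(m)+m\le F(m)$ machines. This proves~(i).

Conversely, suppose (ii) fails. For targets $m\le U$, every set
$B\subseteq\{1,\dots,U\}$ containing $U$ is a sequence of bids. Write $\pay_B$ for
its payment. No convex combination of the finitely many vectors
$(\pay_B(m))_{m\le U}$ is coordinatewise at most $(F(m)-m)_{m\le U}$. By Farkas'
lemma, there are rational weights $y_m\ge0$ with
$\sum_m y_m\pay_B(m)>\sum_m y_m(F(m)-m)$ for every $B$. Scale the weights so that
they are integers and each of these inequalities has a gap greater than
$\Delta=3\max_m|F(m)-m|$. Let $\mu_0\ge\dots\ge\mu_{\ell-1}$ list each $m$ exactly
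$y_m$ times. Then
\begin{equation}\label{eq:farkas}
\sum_{v<\ell}\pay_B(\mu_v)>\Delta+\sum_{v<\ell}\big(F(\mu_v)-\mu_v\big)
\qquad\text{for every }B.
\end{equation}

Let $D_v$ be the minimum cost of a path from $v$ to $\ell$, with $D_\ell=0$. Take
a cheapest path $0=v_0<\dots<v_k=\ell$ and let
$B=\{\mu_{v_0},\dots,\mu_{v_{k-1}},U\}$. If $v_{i-1}\le v<v_i$, then the bid
$\mu_{v_{i-1}}$ reaches the target $\mu_v$, so
$\pay_B(\mu_v)\le\sum_{q=i}^k\mu_{v_{q-1}}$. Summing over $v$ gives
\begin{equation}\label{eq:converse}
\sum_{v<\ell}\pay_B(\mu_v)\le\sum_{q=1}^k v_q\,\mu_{v_{q-1}}=D_0.
\end{equation}

Put $n_v=D_v-D_{v+1}$. These integers are nonnegative. Indeed, a path from $v$
becomes a path from $v+1$ of no greater cost when we move its first point to
$v+1$, or delete that point if $v+1$ is already on the path. Moreover,
$n_v+\dots+n_{w-1}=D_v-D_w\le w\mu_v$, so~\eqref{eq:adv} holds. The base instance
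has $n=D_0$ jobs. By~\eqref{eq:farkas} and~\eqref{eq:converse}, it
violates~\eqref{eq:lb2} with $\sigma=0$. Hence (i) fails, and the equivalence is
proved.

For the last assertion, suppose the algorithm is told that $\OPT=U$. Any instance
with optimum at most $U$ can be extended to one with optimum exactly $U$ by
releasing $U$ jobs with a common window of length one after all other deadlines.
So a guarantee of $K$ machines is the same as~(i) with $F\equiv K$.
Condition~(ii) at $m=U$ requires $K-U\ge\E[\pay(U)]\ge U$, and bidding $U$ at once
satisfies~(ii) with $K=2U$.

\begin{thebibliography}{99}

\bibitem{AC}
Y.~Azar and S.~Cohen.
\newblock An improved algorithm for online machine minimization.
\newblock {\em Oper. Res. Lett.}, 46(1):128--133, 2018.

\bibitem{BKP}
N.~Bansal, T.~Kimbrel, and K.~Pruhs.
\newblock Speed scaling to manage energy and temperature.
\newblock {\em J. ACM}, 54(1), 2007.

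\bibitem{Bid}
G.~A. Bidlingmaier.
\newblock Minimum-energy scheduling with wake-up costs: Online equivalence and
offline complexity.
\newblock arXiv:2612.08972, 2026.

\bibitem{CMS14}
L.~Chen, N.~Megow, and K.~Schewior.
\newblock New results on online resource minimization.
\newblock arXiv:1407.7998, 2014.

\bibitem{CMS18}
L.~Chen, N.~Megow, and K.~Schewior.
\newblock An $O(\log m)$-competitive algorithm for online machine minimization.
\newblock {\em SIAM J. Comput.}, 47(6):2057--2077, 2018.

\bibitem{CKNY}
M.~Chrobak, C.~Kenyon, J.~Noga, and N.~E. Young.
\newblock Incremental medians via online bidding.
\newblock {\em Algorithmica}, 50(4):455--478, 2008.

\bibitem{DMPY}
N.~R. Devanur, K.~Makarychev, D.~Panigrahi, and G.~Yaroslavtsev.
\newblock Online algorithms for machine minimization.
\newblock arXiv:1403.0486, 2014.

\bibitem{GK}
M.~X. Goemans and J.~Kleinberg.
\newblock An improved approximation ratio for the minimum latency problem.
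\newblock {\em Math. Program.}, 82:111--124, 1998.

\bibitem{Horn}
W.~A. Horn.
\newblock Some simple scheduling algorithms.
\newblock {\em Naval Res. Logist. Quart.}, 21:177--185, 1974.

\bibitem{IMPS}
S.~Im, B.~Moseley, K.~Pruhs, and C.~Stein.
\newblock An $O(\log\log m)$-competitive algorithm for online machine
minimization.
\newblock In {\em RTSS}, 2017. arXiv:1708.09046.

\bibitem{Kao}
M.-J. Kao, J.-J. Chen, I.~Rutter, and D.~Wagner.
\newblock Competitive design and analysis for machine-minimizing job scheduling
problem.
\newblock In {\em ISAAC}, pages 75--84, 2012.

\bibitem{PSTW}
C.~A. Phillips, C.~Stein, E.~Torng, and J.~Wein.
\newblock Optimal time-critical scheduling via resource augmentation.
\newblock In {\em STOC}, 1997.

\bibitem{Saha}
B.~Saha.
\newblock Renting a cloud.
\newblock In {\em FSTTCS}, pages 437--448, 2013.

\bibitem{Simons}
B.~Simons.
\newblock Multiprocessor scheduling of unit-time jobs with arbitrary release
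times and deadlines.
\newblock {\em SIAM J. Comput.}, 12(2):294--299, 1983.

\end{thebibliography}

\end{document}
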